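\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{\mathcal{R}}
\def\D{\mathcal{D}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ip#1{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\bf Counting and locating the d-stationary points of nonconvex tuning-free robust regression problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for rank regression with the SCAD or MCP regularizer return a d-stationary point. For smooth losses, this point is known to be unique under standard conditions, chiefly that the curvature $H$ of the loss exceeds the concavity $\Gamma$ of the regularizer. We show that uniqueness fails for the rank loss, however large the sample, and we count the points. Averaged over a small perturbation of the true coefficients, the number of sparse local minimizers is asymptotic to $\det H/\det(H-\Gamma)$, and the number of sparse d-stationary points to $\det(H+\Gamma)/\det(H-\Gamma)$. Both are exponential in the number of coefficients of moderate size. Nevertheless, all these points, including the output of the proximal-proximal majorization-minimization algorithm and the best sparse solution, lie within $O(s\log(np)/n^{2})$ of one another. The exponent of $n$ is sharp. In fixed dimension the number of local minimizers has a limit law. We compute it for a treatment-control design, where the number is exponentially large with high probability.
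\end{abstract}

\section{Introduction}

Sparse linear models often have to be fitted to data with heavy-tailed errors. Let
\[
b=X\dot\beta+\varepsilon ,
\]
where $X\in\R^{n\times p}$ and $\dot\beta$ has at most $s$ nonzero entries. Wang et al.\ \cite{WangPeng} combined the $\ell_1$ regularizer with the Wilcoxon rank loss
\[
h(y):=\frac{1}{n(n-1)}\sum_{1\le i<j\le n}|y_i-y_j| ,
\]
for which the regularization parameter $\lambda$ can be chosen without knowing the error distribution. To reduce the bias, the $\ell_1$ norm is replaced by the SCAD \cite{FanLi} or MCP \cite{Zhang} regularizer $q$. This leads to the problem
\begin{equation}\label{prob}
\min_{\beta\in\R^p}\Big\{g(\beta):=h(X\beta-b)+q(\beta)\Big\}.
\end{equation}
Tang, Wang and Jiang \cite{TWJ} designed the proximal-proximal majorization-minimization (PPMM) algorithm for (\ref{prob}) and proved that it converges to a directional-stationary (d-stationary) point. To know which estimator has then been computed, one needs to know how many such points there are and how far apart they lie.

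For smooth losses the answer is well understood. If the restricted curvature of the loss exceeds the concavity of the regularizer, the stationary points in a large $\ell_1$ ball are within the statistical error of $\dot\beta$ \cite{LW15}. With strict dual feasibility there is only one of them \cite{LW17}; see also \cite{ZZ}. More generally, a smooth empirical risk inherits the critical points of its population version when the sample is large enough \cite{MBM,MS}. For piecewise linear losses, the sharpest results we know of concern large coefficients. If all nonzero coefficients lie where the regularizer is flat, the oracle estimator is a local minimizer \cite{WWL} and is found by local linear approximation \cite{FXZ,WangPeng}. The work closest to ours is that of Wang, D\'iaz and Jiang \cite{WDJ}. Using Kac--Rice formulas for Gaussian fields, they show that a nonsmooth empirical risk need not inherit a benign population landscape.

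This paper describes the sparse d-stationary points of (\ref{prob}) under the analogues of the conditions that give uniqueness for smooth losses. There are three results.
\begin{enumerate}[(1)]
\item \emph{Location} (Theorem \ref{thm:location}). The d-stationary points with at most $c_0n/\log(np)$ nonzeros form a set of diameter $O(s\log(np)/n^2)$. It contains the PPMM output and the global minimizer among vectors of that sparsity. No condition on the signal strength is needed. For comparison, the statistical error bound is $\sqrt{s\log(np)/n}$.
\item \emph{Number} (Theorem \ref{thm:number}). Let $H_S$ and $-\Gamma$ be the Hessians of the population loss and of the regularizer on the active set. Let $N_j$ be the number of sparse d-stationary points of index $j$, where index $0$ means a local minimizer. On average over a small perturbation of $\dot\beta$,
\begin{equation}\label{formula}
\sum_j N_j\,t^j\ \sim\ \frac{\det(H_S+t\Gamma)}{\det(H_S-\Gamma)},\qquad t\ge0 .
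\end{equation}
For standardized uncorrelated covariates, standard normal errors and the usual SCAD parameter $a=3.7$, each coefficient of moderate size multiplies the mean number of local minimizers by about $2.9$.
\item \emph{Distribution} (Theorem \ref{thm:law}). In fixed dimension the number of local minimizers has a limit law that is not concentrated at one. For a treatment-control design with $k$ arms, the limit is a product of $k$ explicit independent factors.
\end{enumerate}

The mechanism behind (\ref{formula}) is simple. A local minimizer sits at a vertex of the polyhedral loss, so it is merely translated when $\dot\beta$ moves. The population solution moves faster, because a larger coefficient is shrunk less, and it expands volumes by $\det H_S/\det(H_S-\Gamma)$. The expanded volume must be filled by that many translated branches.

The identity that makes this precise rests on Minty's parametrization \cite{Minty}, and is a polyhedral relative of the Steiner formula for convex functions \cite{CH}. Summing over vertices goes back to Koenker and Bassett \cite{KB}, determinant formulas for the mean number of critical points are familiar for smooth Gaussian landscapes \cite{Fyodorov}, and Poisson limits for close pairs are classical \cite{SB}. Our preliminary error and sparsity bounds follow \cite{LW15,BC}.

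Section \ref{sec:pre} collects the background. Section \ref{sec:identity} proves the counting identity, which is deterministic and holds for any polyhedral convex function. Section \ref{sec:main} treats problem (\ref{prob}) in high dimension, and Section \ref{sec:law} derives the limit law.

\subsection{Additional notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_0$ for the number of nonzero entries, $\B(r)$ for the closed ball of radius $r$ about the origin, and $\vol$ for Lebesgue measure. For an index set $T$, $x_T$ is a subvector, $X_T$ consists of the columns in $T$, and $H_T$ is a principal submatrix. We identify $\R^T$ with the vectors supported on $T$. The rows of $X$ are $X_1,\dots,X_n$. We set $\ell:=\log(np)$ and $\bar n:=n(n-1)/2$. The constants $C$ and $c$ may change from line to line.

\section{Preliminaries}\label{sec:pre}

Both regularizers have the form $q(\beta)=\sum_jP(|\beta_j|)$, where $P(0)=0$ and
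\[
P'(t)=\min\{\lambda,\ \kappa(a\lambda-t)_+\}.
\]
Here $\kappa=1/(a-1)$ for SCAD and $\kappa=1/a$ for MCP. Put $a_0:=a-1/\kappa$. Then $P''=-\kappa$ on $(a_0\lambda,a\lambda)$, and $P$ is affine on each side of this interval. Moreover $(\lambda-\kappa t)_+\le P'(t)\le\lambda$ and $P\le a\lambda^2$.

We have $q=\lambda\|\cdot\|_1-q_2$, where $q_2$ is convex, $\nabla q_2$ is $\kappa$-Lipschitz and $\|\nabla q_2\|_\infty\le\lambda$. With $\partial q:=\lambda\partial\|\cdot\|_1-\nabla q_2$, it follows that
\begin{equation}\label{weak}
\ip{z-z',\beta-\beta'}\le\kappa\|\beta-\beta'\|^2\qquad\mbox{if } -z\in\partial q(\beta),\ -z'\in\partial q(\beta').
\end{equation}

Linearizing $q_2$ at $\beta$ gives a convex polyhedral majorant $g_\beta$ of $g$, with $0\le g_\beta-g\le\frac\kappa2\|\cdot-\beta\|^2$. A point $\beta$ is d-stationary, meaning that $g'(\beta;d)\ge0$ for all $d$, if and only if it minimizes $g_\beta$.

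\begin{definition}
The index of a d-stationary point $\beta$ is the dimension of the set of minimizers of $g_\beta$.
\end{definition}

A point of index $0$ is a strict local minimizer of $g$, since a polyhedral convex function grows linearly away from a unique minimizer.

The PPMM algorithm starts from a minimizer $\beta^0$ of $h(X\beta-b)+\lambda\|\beta\|_1$ and takes
\[
\beta^{i+1}=\mathop{\rm argmin}_{\beta}\Big\{g_{\beta^i}(\beta)+\frac{\tau_i}{2}\|\beta-\beta^i\|^2+\frac{\iota_i}{2}\|X(\beta-\beta^i)\|^2\Big\},
\]
where $\{\tau_i\}$ and $\{\iota_i\}$ are positive convergent sequences. We assume that these problems are solved exactly. Every cluster point of $\{\beta^i\}$ is d-stationary \cite[Theorem 4.2]{TWJ}.

We shall use two results on locally dependent variables. A graph $\sim$ on a finite index set is a dependency graph if any two disjoint subfamilies with no edge between them are independent.

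\begin{proposition}\label{prop:dep}
Let $I_\alpha$ be indicators with means $p_\alpha$ and dependency graph $\sim$. Let $\Delta$ be the sum of $\E I_\alpha I_{\alpha'}$ over the edges, and let $\delta:=\max_\alpha\big(p_\alpha+\sum_{\alpha'\sim\alpha}p_{\alpha'}\big)$.
\begin{enumerate}[(a)]
\item {\rm(Suen's inequality, \cite[Theorem 2]{Janson})} $\P(\sum I_\alpha=0)\le\exp(-\sum p_\alpha+\Delta e^{2\delta})$.
\item {\rm(\cite[Theorem 2]{AGG})} The total variation distance between $(I_\alpha)$ and independent Poisson variables with means $p_\alpha$ is at most an absolute constant times $\Delta+\delta\sum p_\alpha$.
\end{enumerate}
\end{proposition}

The next statement follows from Theorems 10.8 and 24.5 of \cite{Rockafellar} by a subsequence argument.

\begin{proposition}\label{prop:convex}
Given $H\succeq0$ of order $k$ and $\varsigma>0$, there are a finite set in $\R^k$ and $\varsigma'>0$ with the following property. If a finite convex function $\phi$ is within $\varsigma'$ of $\frac12\ip{Hx,x}$ on that set, then $\|z-Hx\|\le\varsigma$ for all $x\in\B(1)$ and $z\in\partial\phi(x)$.
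\end{proposition}

\section{The counting identity}\label{sec:identity}

Let $\phi:\R^k\to\R$ be a maximum of finitely many affine functions. For $y\in\R^k$ consider
\begin{equation}\label{tilt}
\Phi_y(v):=\phi(v)-\frac\kappa2\|v\|^2-\ip{y,v}.
\end{equation}
A point $v$ is d-stationary for $\Phi_y$ if and only if $z:=y+\kappa v\in\partial\phi(v)$. Its index is the dimension of the set of minimizers of $\phi-\ip{z,\cdot}$. Let $N_j(y;V)$ be the number of d-stationary points of index $j$ in a set $V$.

\begin{theorem}\label{thm:identity}
Each $\Phi_y$ has finitely many d-stationary points. For all Borel sets $V,W\subseteq\R^k$ and all $t\ge0$, with the convention $0^0=1$,
\begin{equation}\label{identity}
\int_W\sum_{j=0}^kN_j(y;V)\,t^j\,dy=\vol\Big\{z+t\kappa v\ \Big|\ v\in V,\ z\in\partial\phi(v),\ z-\kappa v\in W\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Partition $\R^k$ according to the set of affine functions that attain the maximum. Each cell $F$ is a relatively open polyhedron on which $\partial\phi$ is a fixed polytope $F^*$. The direction spaces of $F$ and $F^*$ are orthogonal complements. The graph of $\partial\phi$ is the disjoint union of the sets $F\times F^*$.

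Let $\dim F=j$. On $F\times F^*$ the map $(v,z)\mapsto z-\kappa v$ is injective and has Jacobian $\kappa^j$. In particular $F$ contains at most one d-stationary point of $\Phi_y$. For almost every $y$, the corresponding $z$ lies in the relative interior of $F^*$. The minimizers of $\phi-\ip{z,\cdot}$ then form the closure of $F$, so the index is $j$.

The map $(v,z)\mapsto z+t\kappa v$ has Jacobian $t^j\kappa^j$ on $F\times F^*$. Hence the contribution of $F$ to the left side of (\ref{identity}) equals the volume of the part of the right-hand set that comes from $F\times F^*$. For $t>0$ these parts are disjoint, because $\partial\phi$ is monotone. For $t=0$ only the vertices contribute, and their subdifferentials have disjoint interiors.
\end{proof}

The right side of (\ref{identity}) can be evaluated from a coarse approximation of $\phi$, with no information on the cells.

\begin{proposition}\label{prop:ratio}
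Let $G\succeq(\kappa+\mu)I_k$ with $\mu>0$, let $0\le\eta<\omega$, and let $R\ge2\omega/\mu$. Suppose that $\|z-Gv\|\le\eta$ for all $v\in\B(R)$ and $z\in\partial\phi(v)$. Then for all $t\ge0$, the average of $\sum_jN_j(y;\B(R))\,t^j$ over $y\in\B(\omega)$ lies between
\[
\Big(1-\frac\eta\omega\Big)^k\,\frac{\det(G+t\kappa I_k)}{\det(G-\kappa I_k)}\qquad\mbox{and}\qquad\Big(1+\frac\eta\omega\Big)^k\,\frac{\det(G+t\kappa I_k)}{\det(G-\kappa I_k)} .
\]
\end{proposition}
\begin{proof}
The matrix $\Theta:=(G-\kappa I_k)(G+t\kappa I_k)^{-1}$ is symmetric with eigenvalues in $(0,1)$. For $v\in\B(R)$ and $z\in\partial\phi(v)$,
\begin{equation}\label{theta}
\|z-\kappa v-\Theta(z+t\kappa v)\|=\|(I_k-\Theta)(z-Gv)\|\le\eta .
\end{equation}
So the set in (\ref{identity}) is contained in $\Theta^{-1}\B(\omega+\eta)$.

Conversely, let $\|\Theta x\|\le\omega-\eta$ and $v_x:=(G+t\kappa I_k)^{-1}x$. Then $\|v_x\|\le\omega/\mu$. On the sphere $\|v-v_x\|=\omega/\mu$, every $z\in\partial\phi(v)$ satisfies
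\[
\ip{z+t\kappa v-x,\ v-v_x}\ge(\omega-\eta)\,\omega/\mu>0 .
\]
Hence the convex function $\phi+\frac{t\kappa}2\|\cdot\|^2-\ip{x,\cdot}$ has a minimizer $v$ inside the sphere. Thus $x=z+t\kappa v$ for some $z\in\partial\phi(v)$, and $\|z-\kappa v\|\le\omega$ by (\ref{theta}). So the set in (\ref{identity}) contains $\Theta^{-1}\B(\omega-\eta)$. Taking volumes gives the result.
\end{proof}

\section{The sparse d-stationary points}\label{sec:main}

We now return to problem (\ref{prob}). The following assumption is in force throughout this section.

\begin{assumption}\label{ass:model}
The rows $X_i$ are i.i.d.\ with a density, mean zero and covariance $\Sigma$, and $\E\exp(\ip{X_i,d}^2/M^2)\le2$ for all unit vectors $d$. The errors are i.i.d., independent of $X$, and have a density $f$ of total variation at most $M$. For some $\mu>0$,
\[
H:=2f_2\Sigma\succeq(\kappa+4\mu)I_p,\qquad\mbox{where } f_2:=\int f^2 .
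\]
\end{assumption}

The errors need not have any moments. Normal, Student, Cauchy, exponential and uniform errors all have densities of finite total variation. We write $C_0$ for large constants, and $\rho_0\in(0,1)$ for a small constant, that depend only on $M$, $\mu$ and $a$.

For a pair $\alpha=(i,j)$ with $i<j$, put $e_\alpha:=\varepsilon_i-\varepsilon_j$ and $w_\alpha:=X_i-X_j$. In the variable $v=\beta-\dot\beta$ the loss is
\[
L(v):=h(Xv-\varepsilon)=\frac1{2\bar n}\sum_\alpha|e_\alpha-\ip{w_\alpha,v}| ,
\]
which does not depend on $\dot\beta$. The point $\beta$ is d-stationary if and only if $-z\in\partial q(\beta)$ for some $z\in\partial L(v)$. Every subgradient of $L$ has the form $X^T\xi$ with $\|\xi\|_\infty\le1/n$. Almost surely $z^0:=\nabla L(0)$ exists, and its $\xi$ depends only on $\varepsilon$. Hence, for each fixed $d$,
\begin{equation}\label{score}
\P\big(|\ip{z^0,d}|>C_0\|d\|\sqrt{\ell/n}\big)\le2e^{-3\ell}.
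\end{equation}
The density $\tilde f$ of $e_\alpha$ is bounded and $M^2$-Lipschitz, and $\tilde f(0)=f_2$. So $\bar L(v):=\E[L(v)-L(0)]$ satisfies
\begin{equation}\label{pop}
\nabla\bar L(0)=0,\qquad\nabla^2\bar L(v)=\E\big[\tilde f(\ip{w_\alpha,v})w_\alpha w_\alpha^T\big],\qquad\|\nabla^2\bar L(v)-H\|\le C_0\|v\| .
\end{equation}

\subsection{The curvature of the rank loss}

The first lemma gathers estimates of a standard kind.

\begin{lemma}\label{lem:coarse}
With probability at least $1-C_0e^{-\ell}$ the following hold.
\begin{enumerate}[(a)]
\item $\|z^0\|_\infty\le C_0\sqrt{\ell/n}$, and $\|X_T\|\le C_0(\sqrt n+\sqrt{|T|\ell})$ for all $T$.
\item $|L(v)-L(0)-\bar L(v)|\le C_0\sqrt{\ell/n}\,(\|v\|_1+1/n)$ whenever $\|v\|_1\le n$.
\item For all $1\le m\le n/\ell$, $|T|\le m$, $\|v\|_0\le m$, $\|v\|\le1$ and $z\in\partial L(v)$,
\[
\|(z-z^0-Hv)_T\|\le C_0\big(\|v\|^2+\sqrt{\|v\|m\ell/n}+m\ell/n\big).
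\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (\ref{score}), the usual norm bound for matrices with independent sub-Gaussian rows, and a union bound. It implies that $L$ is $C_0$-Lipschitz on every coordinate subspace of dimension at most $2n/\ell$.

An average over all pairs is a convex combination of averages over $\lfloor n/2\rfloor$ disjoint pairs \cite{Hoeffding}. By Jensen's inequality, exponential moment bounds for i.i.d.\ averages therefore apply to it. Let $Y_R$ be the supremum of the left side of (b) over $\|v\|_1\le R$. Symmetrization and contraction \cite[Theorem 4.12]{LT} give $\E e^{tY_R}\le2p\exp(C_0t^2R^2/n)$ for $t>0$. A union bound over dyadic $R\in[1/n,2n]$ proves (b).

For (c), let $d$ be a unit vector and put $Q(v,d):=n(L(v+d/n)-L(v))-\ip{z^0,d}$. This is an average over pairs of terms bounded in absolute value by
\[
|\ip{w_\alpha,d}|\ {\bf1}\big\{|e_\alpha|\le|\ip{w_\alpha,v}|+|\ip{w_\alpha,d}|/n\big\}.
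\]
Their $j$-th moments are at most $j!\,C_0^j(\|v\|+1/n)$. By Bernstein's inequality,
\[
|Q-\E Q|\le C_0\big(\sqrt{(\|v\|+1/n)x/n}+x/n\big)
\]
with probability at least $1-2e^{-x}$. By (\ref{pop}), $|\E Q-\ip{Hv,d}|\le C_0(\|v\|^2+1/n)$.

The pairs $(v,d)$ of $m$-sparse vectors in the unit ball have a support-preserving $n^{-5}$-net of size $\exp(O(m\ell))$. Take $x$ to be a large multiple of $m\ell$, and take a union bound over the net and over $m$. The Lipschitz property extends the estimate to all such pairs. Finally, $\ip{z-z^0,d}\le Q(v,d)$ by convexity, and maximizing over $d\in\R^T$ gives (c).
\end{proof}

Splitting into disjoint pairs uses only $n/2$ of the kinks of $L$ at a time, so it cannot detect curvature below the scale $1/n$. The next lemma uses all $\bar n$ kinks.

\begin{lemma}\label{lem:fine}
Let $r_m:=C_0m\ell/n^2$. With probability at least $1-C_0e^{-\ell}$, the following holds for all $m\ge1$ with $r_m\le1/n$. If $v,v'\in\B(\rho_0)$ and $|\supp v\cup\supp v'|\le m$, then for all $z\in\partial L(v)$ and $z'\in\partial L(v')$,
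\[
\ip{z-z',v-v'}\ge(\kappa+\mu)\,\|v-v'\|\,\big(\|v-v'\|-2r_m\big).
\]
\end{lemma}
\begin{proof}
Write $r=r_m$. In this proof $C$ and $c$ do not depend on the constant in $r_m$. Fix $v\in\B(\rho_0)$ and a unit vector $d$. Then
\[
L(v+rd)+L(v-rd)-2L(v)=\frac r{\bar n}\sum_\alpha Y_\alpha,\qquad Y_\alpha:=\Big(|\ip{w_\alpha,d}|-\frac{|e_\alpha-\ip{w_\alpha,v}|}{r}\Big)_+ .
\]
Integrating over $e_\alpha$ gives $\E Y_\alpha\ge r(\ip{Hd,d}-C\rho_0-Cr)\ge(\kappa+3\mu)r$, provided that $\rho_0$ is small and $C_0$, and hence $n$, is large. It also gives $\E Y_\alpha+\E Y_\alpha^2\le Cr$. Join two pairs when they share an index. For such pairs, conditioning on $X$ and on the shared error gives $\E Y_\alpha Y_{\alpha'}\le Cr^2$.

For $0<t\le1$, let $I_\alpha$ indicate that $tY_\alpha$ exceeds its own independent standard exponential variable. Since $nr\le1$, Proposition \ref{prop:dep}(a) yields
\begin{align*}
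\E e^{-t\sum Y_\alpha}=\P\Big(\sum I_\alpha=0\Big)&\le\exp\big(-t\bar n\,\E Y_\alpha+Ct^2\bar nr+Ct^2n\bar nr^2e^{Cnr}\big)\\
&\le\exp\big(-t\bar n(\kappa+3\mu)r+Ct^2\bar nr\big).
\end{align*}
Choosing $t$ to be a small constant, we get $\sum Y_\alpha\ge(\kappa+2\mu)\bar nr$ except with probability $e^{-c\bar nr}$. For large $C_0$ this survives a union bound over $m$ and over the net of the previous proof. The net error is $O(n^{-5})\le\mu r^2$. Hence
\[
L(v+rd)+L(v-rd)-2L(v)\ge(\kappa+\mu)r^2
\]
for all $m$-sparse $v\in\B(\rho_0)$ and all $m$-sparse unit vectors $d$.

Now let $\|v-v'\|>2r$, since otherwise the claim follows from monotonicity. Walk from $v'$ towards $v$ in $\lfloor\|v-v'\|/r\rfloor$ steps of length $r$, in the unit direction $d$. Each slope of $L$ exceeds the previous one by at least $(\kappa+\mu)r$. The first slope is at least $\ip{z',d}$ and the last is at most $\ip{z,d}$. This proves the claim.
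\end{proof}

\subsection{The location of the d-stationary points}

From now on $\lambda=A\sqrt{\ell/n}$ for a constant $A$. For $p\ge n$ this is the order of the tuning-free choice in \cite{WangPeng}. We call a vector \emph{sparse} if it has at most $m_0:=c_0n/\ell$ nonzero entries, and we denote by $\D$ the set of sparse d-stationary points of (\ref{prob}).

\begin{theorem}\label{thm:location}
Let Assumption \ref{ass:model} hold and let $A\ge A_0(M,\mu,a)$. There are $c_0,c_1,C>0$, depending only on $M,\mu,a,A$, with the following property. If $1\le s\le c_1n/\ell$, then with probability at least $1-Ce^{-\ell}$, simultaneously for all $\dot\beta$ with $\|\dot\beta\|_0\le s$:
\begin{enumerate}[(i)]
\item every $\beta\in\D$ satisfies $\|\beta-\dot\beta\|\le C\sqrt s\lambda$ and $\|\beta\|_0\le Cs$;
\item all $\beta,\beta'\in\D$ satisfy
\[
\|\beta-\beta'\|\le C\,\frac{s\ell}{n^2},\qquad|g(\beta)-g(\beta')|\le C\,\frac{s^2\ell^2}{n^4};
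\]
\item the PPMM sequence is bounded and its cluster points lie in $\D$. The minimum of $g$ over sparse vectors is attained, and only at points of $\D$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on the events of Lemmas \ref{lem:coarse} and \ref{lem:fine}, which do not involve $\dot\beta$. We choose $A_0$ large, then $c_0$ small, and then $c_1$ small.

(i) Let $\beta\in\D$ and $v=\beta-\dot\beta$, and take $z\in\partial L(v)$ with $-z\in\partial q(\beta)$. Lemma \ref{lem:fine} and monotonicity along the ray through $v$ give
\[
\ip{z-z^0,v}\ge(\kappa+\mu)\|v\|\big(\min\{\|v\|,\rho_0\}-2/n\big).
\]
The left side is at most $2\lambda\|v\|_1\le2A\sqrt{2c_0}\,\|v\|$, so $\|v\|<\rho_0$. For $j\notin\supp\dot\beta$ we have $z_jv_j\le-\lambda|v_j|+\kappa v_j^2$. So the left side is also at most $\kappa\|v\|^2+2\lambda\sqrt s\|v\|$. Hence $\|v\|\le C\sqrt s\lambda$.

We next show that \emph{any} d-stationary point with $\|v\|\le C\sqrt s\lambda$ has $O(s)$ nonzero entries. Let $m:=\|v\|_0$ and
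\[
T:=\{j\notin\supp\dot\beta\ |\ 0<|\beta_j|\le\lambda/(2\kappa)\}.
\]
Then $m-|T|\le s+4\kappa^2\|v\|^2/\lambda^2\le Cs$, so we may assume that $|T|\ge m/2$. Since $|z_j|\ge\lambda/2$ on $T$,
\[
\lambda\sqrt{m/8}\le\|z_T\|\le C_0\big(\|v\|+\sqrt{m\ell/n}\big).
\]
The last inequality follows from Lemma \ref{lem:coarse}(a) and (c) if $m\le n/\ell$, and from $\|z_T\|\le\|X_T\|/\sqrt n$ otherwise. For large $A_0$ we conclude that $m\le Cs$.

(ii) By (i), Lemma \ref{lem:fine} applies to two points of $\D$ with $m\le Cs$. Comparing it with (\ref{weak}) gives $\|\beta-\beta'\|\le2(\kappa+\mu)r_m/\mu$. Also, $g(\beta)\le g_\beta(\beta')\le g(\beta')+\frac\kappa2\|\beta-\beta'\|^2$, and the same holds with the two points exchanged.

(iii) For $\|v\|\le\rho_0$ and $\|v\|_1\le n$, (\ref{pop}) and Lemma \ref{lem:coarse}(b) give
\begin{equation}\label{lossgrowth}
L(v)-L(0)\ge\frac{\kappa+2\mu}2\|v\|^2-\frac\lambda2\big(\|v\|_1+1/n\big).
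\end{equation}
Moreover $q(\dot\beta+v)-q(\dot\beta)\ge\lambda\|v\|_1-\frac\kappa2\|v\|^2-2\lambda\sqrt s\|v\|$. Adding the two bounds, we obtain
\begin{equation}\label{growth}
g(\dot\beta+v)-g(\dot\beta)\ge\Omega(v)-B,
\end{equation}
where $\Omega(v):=\frac\mu2\|v\|^2+\frac\lambda2\|v\|_1$ and $B:=(1+2/\mu)s\lambda^2$. For small $c_1$, this holds on the whole of the compact set $\mathcal N:=\{\dot\beta+v\ |\ \Omega(v)\le4B\}$.

Inequality (\ref{growth}) also holds for the convex function $g+q_2$, which $\beta^0$ minimizes. Hence $\Omega(\beta^0-\dot\beta)\le B$, and
\[
g(\beta^0)-g(\dot\beta)\le q_2(\dot\beta)-q_2(\beta^0)\le\lambda\|\beta^0-\dot\beta\|_1\le2B .
\]
On the segment from $\beta^i$ to $\beta^{i+1}$ we have $g\le g_{\beta^i}\le g(\beta^i)$, by convexity of $g_{\beta^i}$. On the boundary of $\mathcal N$ we have $g\ge g(\dot\beta)+3B$. So the iterates stay in $\mathcal N$. Their cluster points are d-stationary, and they lie in $\D$ by the sparsity bound proved in (i).

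By (\ref{growth}), a minimizer of $g$ over $\mathcal N$ is an interior point. So it is d-stationary and lies in $\D$. It remains to show that every sparse $\beta=\dot\beta+v$ with $g(\beta)\le g(\dot\beta)$ lies in $\mathcal N$. If $\|v\|\le\rho_0$, this follows from (\ref{growth}). Otherwise, (\ref{lossgrowth}) at $\rho_0v/\|v\|$ and convexity give
\[
L(v)-L(0)\ge\mu\rho_0^2/2>as\lambda^2\ge q(\dot\beta),
\]
which contradicts $g(\beta)\le g(\dot\beta)$.
\end{proof}

\subsection{The number of d-stationary points}

Let $\beta^\circ$ be the minimizer of the strongly convex function $\frac12\ip{H(\beta-\dot\beta),\beta-\dot\beta}+q(\beta)$, and let $S:=\supp\beta^\circ$. We require this population solution to be nondegenerate.

\begin{assumption}\label{ass:nondeg}
We have $|S\cup\supp\dot\beta|\le s$. For some $\gamma\in(0,1)$, $|(H(\beta^\circ-\dot\beta))_j|\le(1-\gamma)\lambda$ for $j\notin S$, and $|\beta^\circ_j|$ is at distance at least $\gamma\lambda$ from $\{0,a_0\lambda,a\lambda\}$ for $j\in S$.
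\end{assumption}

The coefficients of \emph{moderate size} are those in
\[
K:=\{j\ |\ a_0\lambda<|\beta_j^\circ|<a\lambda\}.
\]
Put $k:=|K|$ and $U:=S\setminus K$. Let $\Gamma$ be the diagonal matrix indexed by $S$ with entries $\kappa$ on $K$ and $0$ on $U$. The next lemma will let us eliminate the coordinates in $U$.

\begin{lemma}\label{lem:generic}
Fix $U$ with $|U|<n$ and $\xi\in\R^U$. Almost surely, for every $y\in\R^n$, the function $x\mapsto h(X_Ux+y)-\ip{\xi,x}$ has at most one minimizer.
\end{lemma}
\begin{proof}
Otherwise there is a segment of minimizers, with direction $d\ne0$, on which the pattern of order and ties among the entries of $X_Ux+y$ is constant. Let $E$ be the span of the differences of unit vectors over the tied pairs. Let $\bar\xi$ be the gradient of the untied terms of $h$. It is constant on each tied block, so $\bar\xi\perp E$. We have $X_Ud\perp E$, and optimality gives $\xi\in X_U^T(\bar\xi+E)$. Thus $X_U^TE$ is a proper subspace of $\R^U$ that contains $\xi-X_U^T\bar\xi$.

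There are finitely many patterns, and $X_U$ has a density. So it suffices to show that this event is null for a fixed pattern and a standard Gaussian matrix $X_U$. If $\bar\xi\ne0$, then $X_U^T\bar\xi$ has a density and is independent of $X_U^TE$. If $\bar\xi=0$, all entries are tied and $\dim E=n-1$, so $X_U^TE=\R^U$ almost surely.
\end{proof}

For $u\in\R^K$, keep $X$ and $\varepsilon$ fixed and replace $\dot\beta$ by $\dot\beta+u$. Let $\D(u)$ be the resulting set of sparse d-stationary points, and let $N_j(u)$ count those of index $j$.

\begin{theorem}\label{thm:number}
In the setting of Theorem \ref{thm:location}, let Assumption \ref{ass:nondeg} hold with $k\ge1$, and allow $A_0$ and the other constants to depend on $\gamma$. Put $\eta:=(s\ell/n)^{3/4}$, and let $C\eta<\omega\le c\lambda$. With probability at least $1-Ce^{-\ell}$ the following hold.
\begin{enumerate}[(i)]
\item For $\|u\|\le\omega$, the set $\D(u)$ is finite and its points have support $S$. The local minimizers of $g$ among them are exactly the points of index $0$.
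\item For all $t\ge0$, the average of $\sum_jN_j(u)\,t^j$ over $u\in\B(\omega)\subset\R^K$ lies between
\[
\Big(1-\frac{C\eta}\omega\Big)^k\,\frac{\det(H_S+t\Gamma)}{\det(H_S-\Gamma)}\qquad\mbox{and}\qquad\Big(1+\frac{C\eta}\omega\Big)^k\,\frac{\det(H_S+t\Gamma)}{\det(H_S-\Gamma)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first confine $\D(u)$ to a region on which $q$ is quadratic. Define
\[
\Delta:=-(H_S-\Gamma)^{-1}z^0_S\in\R^S,\quad\tilde\beta:=\beta^\circ+\Delta,\quad\tilde v:=\tilde\beta-\dot\beta,\quad\tilde z:=z^0+H\tilde v .
\]
Every coordinate of $\Delta$ and of $z^0+H\Delta$ equals $\ip{z^0,d}$ for a fixed $d$ with $\|d\|\le C_0$. By (\ref{score}), with the stated probability they are all at most $\gamma\lambda/4$ in absolute value. Then $\tilde\beta_j$ and $\beta_j^\circ$ lie in the same piece of the regularizer for each $j$. The optimality condition for $\beta^\circ$ gives
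\[
\tilde z_S=-\nabla_Sq(\tilde\beta),\qquad|\tilde z_j|\le(1-3\gamma/4)\lambda\quad(j\notin S).
\]
So $-\tilde z\in\partial q(\tilde\beta)$. Since $\|\tilde v\|_0\le s$ and $\|H\tilde v\|_\infty\le2\lambda$, we also have $\|\tilde v\|\le C\sqrt s\lambda$. By Lemma \ref{lem:coarse}(c), whenever $\|v\|\le C\sqrt s\lambda$, $\|v\|_0\le Cs$ and $|T|\le Cs$,
\begin{equation}\label{lin}
\|(z-\tilde z-H(v-\tilde v))_T\|\le C\eta\qquad\mbox{for all } z\in\partial L(v).
\end{equation}

Let $\beta\in\D(u)$. By Theorem \ref{thm:location}(i), (\ref{lin}) applies to $v=\beta-\dot\beta-u$, for which $v-\tilde v=\beta-\tilde\beta-u$. Combining it with (\ref{weak}) for $\beta$ and $\tilde\beta$ gives $\|\beta-\tilde\beta\|\le C(\|u\|+\eta)\le C\omega$.

Now consider any $\beta$ with $\|\beta\|_0\le Cs$ and $\|\beta-\tilde\beta\|\le C\omega$. If $c$ is small, its coordinates in $S$ lie in the same open pieces as those of $\beta^\circ$. Moreover, by (\ref{lin}), every subgradient $z$ of the loss at $\beta$ satisfies
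\[
|z_j|\le(1-\gamma/2)\lambda<P'(|\beta_j|)\qquad(j\notin S).
\]
Therefore $\beta$ is d-stationary if and only if it lies in $\R^S$ and is d-stationary for the restriction of $g$ to $\R^S$. In that case all minimizers of $g_\beta$ lie in $\R^S$, so the restriction does not change the index.

Next we reduce the restricted problem to (\ref{tilt}). Write $\beta=\tilde\beta+u+x$ with $x\in\R^S$. In the region just described, up to an additive constant,
\[
g(\beta)=\psi(x)-\frac\kappa2\|x_K\|^2-\ip{\kappa u,x_K},\qquad\psi(x):=L(\tilde v+x)-\ip{\tilde z_S,x}.
\]
The function $\psi$ is convex and polyhedral, and does not depend on $u$. By (\ref{lin}), its subgradients at $x$ are within $C\eta$ of $H_Sx$ for $\|x\|\le\lambda$.

Let $R=C'\omega$, where $C'\ge2\kappa/\mu$ is so large that $\|x_K\|\le R$ on every $\D(u)$. For $\|x_K\|\le R$, the subgradients of $\psi(x_K,\cdot)$ point outwards on a sphere of radius $C''\omega$. So $\psi(x_K,\cdot)$ has a minimizer inside that sphere. The minimizer is unique by Lemma \ref{lem:generic}, because $\tilde z_U=-\nabla_Uq(\beta^\circ)$ is deterministic. We fix $c$ after $C'$ and $C''$. Define
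\[
\phi(x_K):=\min_{x_U}\psi(x_K,x_U).
\]
This function is convex and polyhedral, and it is finite everywhere because $\psi$ is Lipschitz. A vector $z_K$ belongs to $\partial\phi(x_K)$ exactly when $(z_K,0)\in\partial\psi(x)$ at the minimizing $x_U$. Eliminating $x_U$ from $\|(z_K,0)-H_Sx\|\le C\eta$ gives
\[
\|z_K-Gx_K\|\le C\eta,\qquad G:=H_K-H_{KU}H_U^{-1}H_{UK}\succeq(\kappa+4\mu)I_k .
\]

Hence $\beta\mapsto x_K$ is a bijection from $\D(u)$ onto the d-stationary points of $\Phi_{\kappa u}$ in $\B(R)$. It preserves the index, since projection onto $\R^K$ maps the minimizers of $\psi-\ip{(z_K,0),\cdot}$ bijectively onto those of $\phi-\ip{z_K,\cdot}$. If the index is positive, a direction $d$ into this set of minimizers has $d_K\ne0$, and $g(\beta+td)=g(\beta)-\frac\kappa2t^2\|d_K\|^2$ for small $t>0$. With Theorem \ref{thm:identity}, this proves (i).

Finally, apply Proposition \ref{prop:ratio} with $y=\kappa u\in\B(\kappa\omega)$. Since $\det(H_S+t\Gamma)=\det H_U\,\det(G+t\kappa I_k)$ for all real $t$, we obtain (ii).
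\end{proof}

\begin{remark}
Let $\theta_1,\dots,\theta_k$ be the eigenvalues of $\kappa G^{-1}$. They lie in $[\kappa/\|H\|,1)$. When $k\eta=o(\omega)$, the mean numbers of sparse local minimizers and of sparse d-stationary points are asymptotic to
\[
\prod_{i=1}^k\frac1{1-\theta_i}\qquad\mbox{and}\qquad\prod_{i=1}^k\frac{1+\theta_i}{1-\theta_i}.
\]
Such an $\omega$ exists if $k^4s^3\ell=o(n)$. The logarithms of these formulas are asymptotically correct already if $s^3\ell=o(n)$. If $k^4(s\ell)^3=o(n)$, one can take $\omega=o(n^{-1/2})$, which is below the standard error of a single coefficient.
\end{remark}

\begin{remark}
For $\Sigma=I_p$ we have $\theta_i=\kappa/(2f_2)$, and $K$ consists of the $j$ with $a_0+1/(2f_2)<|\dot\beta_j|/\lambda<a$. Assumption \ref{ass:nondeg} then asks only that the numbers $|\dot\beta_j|/\lambda$ stay away from these two endpoints and from $1/(2f_2)$. If $k=0$, as in the oracle regime, the same proof shows that $\D$ is a single point.
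\end{remark}

\section{The limit law in fixed dimension}\label{sec:law}

A large mean could come from events of vanishing probability. In this section we show that multiple local minimizers persist in distribution, and that they are spaced on the scale found in Theorem \ref{thm:location}.

Let $p=k$ be fixed and $n\to\infty$, with $\lambda=A\sqrt{\ell/n}$ for any $A>0$. The errors have a fixed law as in Assumption \ref{ass:model}. The rows are i.i.d., independent of the errors, and of one of two types.
\begin{enumerate}[(I)]
\item Their law is fixed and Assumption \ref{ass:model} holds. We put $\sigma:=1$.
\item (Treatment-control design.) A row equals $\sigma$ times the $j$-th unit vector with probability $\sigma^{-2}$, for each $j\le k$, and is zero otherwise. Here $\sigma\to\infty$ and $\sigma\lambda\to0$. We put $H:=2f_2I_k$ and assume that $\theta:=\kappa/(2f_2)<1$.
\end{enumerate}
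Let $\dot\beta/\lambda$ be independent of $(X,\varepsilon)$ and uniform on a fixed closed ball, on which all coordinates of $\beta^\circ/\lambda$ lie in $(a_0,a)$. Let $\mathcal M_n$ be the set of all local minimizers of $g$, and put $\delta_n:=\sigma/\bar n$.

\begin{theorem}\label{thm:law}
The pair $(|\mathcal M_n|,\diam\mathcal M_n/\delta_n)$ converges in total variation to a pair $(N_\infty,R_\infty)$ of finite random variables, and
\begin{equation}\label{positive}
\P\Big(N_\infty\ge\frac{\det H}{\det(H-\kappa I_k)}\Big)>0 .
\end{equation}
In design (II), $N_\infty$ has the law of $Z_1\cdots Z_k$, where the $Z_j$ are i.i.d.\ positive integers with
\[
\P(Z_j>m)=\frac{\theta}{1-\theta}\,(1-\chi)\,\chi^{m-1},\qquad m\ge1,
\]
and $\chi\in(0,1)$ solves $\chi e^{-\chi}=\theta^{-1}e^{-1/\theta}$.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to (\ref{tilt}).} For fixed $x$, the variable $\lambda^{-2}(L(\lambda x)-L(0))$ has mean tending to $\frac12\ip{Hx,x}$ and variance $O(1/(n\lambda^2))=o(1)$. By Proposition \ref{prop:convex}, the subgradients of $L$ at $v$ equal $Hv+o_P(\lambda)$, uniformly on $\B(C\lambda)$. For large $C$, monotonicity excludes d-stationary points with $v$ outside this ball. By (\ref{weak}), those inside are within $o_P(\lambda)$ of $\beta^\circ$.

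Near $\beta^\circ$ we have $\nabla q(\beta)=\kappa(a\lambda{\bf1}-\beta)$. So, with probability tending to one, $\mathcal M_n-\dot\beta$ is the set of local minimizers in $\B(C\lambda)$ of $\Phi_y$, where $\phi=L$ and $y=\kappa(\dot\beta-a\lambda{\bf1})$. The vector $y$ is uniform on a ball $W$. Put $V:=(H-\kappa I_k)^{-1}W$, and take $C$ so large that $V\subset\B(C\lambda/2)$.

\emph{Step 2: the loss near an independent point.} Let $v$ be uniform on $V$ and independent of $(X,\varepsilon)$. Put $w'_\alpha:=w_\alpha/\sigma$ and $\tau_\alpha:=(e_\alpha-\ip{w_\alpha,v})/(\sigma\delta_n)$. Then
\begin{align*}
D_n(x)&:=\delta_n^{-2}\big(L(v+\delta_nx)-L(v)-\delta_n\ip{\nabla L(v),x}\big)\\
&\phantom{:}=\sum_\alpha|\tau_\alpha-\ip{w'_\alpha,x}|\ {\bf1}\{\tau_\alpha\mbox{ lies between }0\mbox{ and }\ip{w'_\alpha,x}\}.
\end{align*}
On $\R^k\setminus\{0\}$, the law of $w'_\alpha$ multiplied by $\sigma^2$ converges in total variation to a finite measure $\nu$. In design (II), $\nu$ gives mass one to each signed unit vector. Define $D$ by the same sum, taken over a Poisson process of intensity $f_2\,d\tau\,\nu(dw')$. We claim the following.
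\begin{enumerate}[(a)]
\item For each $T$, the restriction of $D_n$ to $\B(T)$ converges in total variation to that of $D$.
\item For $\varsigma>0$ and $T\ge1$, with probability at least $1-C_\varsigma/T-o(1)$, we have $\|z-Hx\|\le\varsigma\max\{\|x\|,T\}$ for all $z\in\partial D_n(x)$ and $\|x\|\le2C\lambda/\delta_n$. The same holds for $D$ on all of $\R^k$.
\end{enumerate}

For (a), only the pairs with $|\tau_\alpha|\le T\|w'_\alpha\|$ matter. Their intensity converges in total variation, because $\tilde f$ is Lipschitz and $\sigma\lambda\to0$. Conditioning as in Lemma \ref{lem:fine}, the expected number of ways in which two of them share an index is $O(\sigma^2/n)=o(1)$. Apply Proposition \ref{prop:dep}(b) to the indicators that $(\tau_\alpha,w'_\alpha)$ falls in a given cell of a finite partition. The bound tends to zero and does not depend on the partition, which proves (a).

For (b), the same conditioning gives, uniformly for $\|x\|=O(\lambda/\delta_n)$,
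\[
\E D_n(x)=\tfrac12\ip{Hx,x}+o(1)\|x\|^2,\qquad{\rm Var}\,D_n(x)\le C\|x\|^3+C\|x\|^4\sigma^2/n .
\]
Apply Chebyshev's inequality and Proposition \ref{prop:convex} at each of the $O(\log n)$ scales $2^iT$. The failure probabilities sum to at most $C_\varsigma(1/T+\sigma^2\ell/n)$. For $D$ the mean is exact and the second variance term is absent. This proves (b).

\emph{Step 3: a change of measure.} Let $\zeta$ be independent and uniform on the cube $Q:=[J,2J]^k$, and put $y':=\nabla L(v)-\kappa v+\delta_n\zeta$. The local minimizers of $\Phi_{y'}$ are the points $v+\delta_nx$ for which $x$ is a local minimizer of
\[
D_n(x)-\frac\kappa2\|x\|^2-\ip{\zeta,x}.
\]
By (b), those in $\B(C\lambda)$ have $x=O_P(1)$. By (a), their number and rescaled diameter converge in total variation to the corresponding pair $(N^J,R^J)$ for $D$. This pair is finite because $D$ is polyhedral on bounded sets.

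Given $(X,\varepsilon)$, the density of $y'$ at its realized value, multiplied by $\vol W$, equals
\[
\varrho_n:=\det(H-\kappa I_k)\,J^{-k}\,\vol\big\{x\ \big|\ v+\delta_nx\in V,\ \zeta-\nabla D_n(x)+\kappa x\in Q\big\}.
\]
By (a) and (b), $\varrho_n$ converges in law, jointly with the pair above, to a finite variable $\varrho^J$. By (b) for $D$, $\varrho^J\to1$ in probability as $J\to\infty$. Step 1 shows that $\P(y'\in W)\to1$. So, uniformly over measurable sets $\mathcal E$,
\begin{equation}\label{change}
\P\big((X,\varepsilon,y)\in\mathcal E\big)\ge\E\big[{\bf1}\{(X,\varepsilon,y')\in\mathcal E\}\min\{1,1/\varrho_n\}\big]-o(1).
\end{equation}
Hence the total variation distance between the pair in the theorem and $(N^J,R^J)$ has upper limit at most $\E(1-1/\varrho^J)_+$, which tends to zero as $J\to\infty$. The laws therefore form a Cauchy sequence. Their limit is also the limit of the laws of $(N^J,R^J)$.

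Let $m$ be the least integer not below the ratio in (\ref{positive}). After a translation, apply Proposition \ref{prop:ratio} with $t=0$ to $D$ and the ball inscribed in $Q$. By (b), for large $J$ the average number of local minimizers exceeds $m-1$ with positive probability. So $\P(N^J\ge m)>0$, and (\ref{change}) gives (\ref{positive}).

\emph{Step 4: design (II).} Here $D$ is a sum of $k$ independent functions of one coordinate each. Their derivatives are Poisson counting processes of rate $2f_2$. After rescaling time, $N^J$ is a product of $k$ i.i.d.\ factors. Each factor counts the upcrossings of the level $\zeta_j$ by $\Pi(t)-\theta t$, where $\Pi$ is a two-sided Poisson process of rate one. As $J\to\infty$, the probability of a crossing at a negative time tends to zero.

The number of upcrossings is one plus the number $Y$ of downcrossings. The process descends continuously, so the strong Markov property gives $\P(Y\ge m)=\P(Y\ge1)\chi^{m-1}$, where $\chi$ is the probability of returning to the starting level. Returns can occur only at the times $i/\theta$. Therefore
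\[
\frac1{1-\chi}=\sum_{i\ge0}\P\big(\Pi(i/\theta)=i\big)=\sum_{i\ge0}\frac{i^i}{i!}\big(\theta^{-1}e^{-1/\theta}\big)^i .
\]
The identity $\sum_i i^i(xe^{-x})^i/i!=1/(1-x)$, valid for $0<x<1$, identifies $\chi$. Finally, $\E Y$ equals $\theta/J$ times the expected time that the process spends in $[J,2J]$. By the renewal theorem this tends to $\theta/(1-\theta)$. Since $\E Y=\P(Y\ge1)/(1-\chi)$, the stated law follows.
\end{proof}

\begin{remark}
In design (I), (\ref{positive}) implies that $\P(R_\infty>0)>0$. So the factor $n^{-2}$ in Theorem \ref{thm:location}(ii) cannot be improved. In design (II), $\E N_\infty=(1-\theta)^{-k}$, in agreement with (\ref{formula}), and $k^{-1}\log N_\infty\to\E\log Z_1>0$ in probability as $k\to\infty$. For standard normal errors and SCAD with $a=3.7$, we have $\theta\approx0.656$ and $\chi\approx0.613$. The local minimizer is then unique with limiting probability about $0.26^k$. The typical number of local minimizers grows like $2.35^k$, and the mean like $2.91^k$.
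\end{remark}

\section{Conclusion}

Once some coefficients lie in the concave part of the regularizer, the sparse d-stationary points of nonconvex rank regression form a cluster whose mean size is a ratio of determinants. More data do not reduce it to one point, but its diameter shrinks like $n^{-2}$. So the PPMM output and the best sparse solution agree far beyond statistical accuracy. In growing dimension we have determined only the mean of the count. Exponential growth with high probability is proved for the treatment-control design, with $n\to\infty$ before $k\to\infty$. Whether it also holds for Gaussian designs remains open.

\end{document}
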